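\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\bigO}{\mathrm O}
\newtheorem{Problem}{PROBLEM}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Totally real points in semi-algebraic sets\\ and rational moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\cS\subset\R^k$ be defined by a quantifier-free formula in $s$
integer polynomials of degree at most $D$ and bit length at most
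$\sigma$, where $k,D\ge2$. We do not assume convexity. We give a
deterministic algorithm deciding whether $\cS$ contains an algebraic
point together with all its conjugates, in
$\sigma^{\bigO(1)}s^{\bigO(k)}(k^kD)^{\bigO(k^2)}$ bit operations. For
convex sets, this is the question of the existence of a rational point.
For algebraic sets, it is Hilbert's tenth problem over the field of
totally real numbers, which is therefore in EXPTIME. When such a point
exists, there is one of degree and logarithmic height at most
$2^{\sigma s^{\bigO(k)}(k^kD)^{\bigO(k^2)}}$. This makes Moret-Bailly's
theorem effective at the real place of $\Q$. Examples show that the
least degree can be exponential in $\sigma$ and doubly exponential in
$k$. Finally, such a point exists if and only if some finitely supported
probability measure on $\cS$ has rational moments up to order
$2(s+3k^{4k+4})D$.
\end{abstract}

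\noindent\textbf{Key-words:} totally real points, semi-algebraic sets,
moments, sums of squares, complexity.

\section{Introduction}

\paragraph*{Motivation and problem statement.}
Safey El Din and Zhi \cite{SZ} showed that the existence of a rational
point in a \emph{convex} semi-algebraic set can be decided in singly
exponential time. They were led to this by Sturmfels' question on
rational sums of squares, which Scheiderer later answered negatively
\cite{Sch16}. If convexity is simply dropped, one meets Hilbert's tenth
problem over $\Q$, whose undecidability has recently been announced
\cite{OAI}.

There is another way to drop it. Call \emph{Galois orbit} the set of all
conjugates over $\Q$ of a point with algebraic coordinates. The
barycenter of a Galois orbit is rational. Hence a convex set contains a
rational point exactly when it contains a Galois orbit, and \cite{SZ}
solves the convex case of the following problem.

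\begin{Problem}\label{pb}
Decide whether a given semi-algebraic set contains a Galois orbit. If it
does, bound the size of the smallest one.
\end{Problem}

For a system of equations, Problem \ref{pb} asks for a solution in the
field $\Q^{\rm tr}$ of totally real numbers. Such solutions are the
subject of Hillar's descent theorem for sums of squares \cite{Hil}. They
are also sought by the last routine of \cite{SZ}, which succeeds only if
one particular sample point happens to be totally real.

\paragraph*{Main result.}
Throughout, $\cP\subset\Z[Y_1,\ldots,Y_k]$ consists of $s$ polynomials
of degree at most $D$ and bit length at most $\sigma$, with $k,D\ge2$.
The set $\cS\subset\R^k$ is defined by an arbitrary quantifier-free
$\cP$-formula $\Phi$. Running times omit a factor polynomial in the
length of $\Phi$ as a Boolean expression. The \emph{degree} of a Galois
orbit is its cardinality. Its \emph{height} is the largest absolute
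logarithmic Weil height of a coordinate. We put
\[
\Xi=s^k\,(k^kD)^{k^2}.
\]

\begin{theorem}\label{thm:main}
A deterministic algorithm decides whether $\cS$ contains a Galois orbit
in $\sigma^{\bigO(1)}\Xi^{\bigO(1)}$ bit operations. If $\cS$ contains a
Galois orbit, it contains one of degree and height at most
$2^{\sigma\Xi^{\bigO(1)}}$.
\end{theorem}

The gap between these two bounds cannot be avoided: the least degree can
exceed $2^{\sigma D^{k-2}/2}/6$ (Proposition \ref{prop:lower}). So the
algorithm does not write down an orbit. It returns a variety of singly
exponential size on which one is guaranteed to exist. We do not claim
that the exponents in $\Xi$ are optimal.

Conjugation preserves equations and their negations, which gives the
following consequence.

\begin{corollary}
The existential theory of the field $\Q^{\rm tr}$, and in particular
Hilbert's tenth problem over $\Q^{\rm tr}$, is in {\rm EXPTIME}.
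\end{corollary}

Our proof also shows that Problem \ref{pb} is always a question about
rational points in one explicit convex set.

\begin{theorem}\label{thm:moments}
Let $M=(s+3k^{4k+4})D$. The set $\cS$ contains a Galois orbit if and
only if the convex hull of
$\{(y^\alpha)_{|\alpha|\le 2M} : y\in\cS\}$ contains a rational point,
that is, if and only if some finitely supported probability measure on
$\cS$ has rational moments up to order $2M$.
\end{theorem}

The order $2M$ does not depend on the coefficients. For fixed $k$ it is
optimal up to a constant factor (Remark \ref{rem:order}).

\paragraph*{Prior works.}
Moret-Bailly \cite{MB} proved that every non-empty open set of real
points of a smooth, absolutely irreducible variety over $\Q$ contains a
Galois orbit; see also \cite{GPR}. His theorem covers finite places too,
which we do not treat. Fried, Haran and V\"olklein \cite{FHV} used it to
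show that the theory of $\Q^{\rm tr}$ is decidable. To apply it to an
arbitrary set, one must descend through singular loci, and the bounds of
\cite{GV,CK} for this descent are doubly exponential in $k$. We know of
no earlier singly exponential algorithm for Problem \ref{pb}, and of no
earlier general bound on the degree. For convex sets, the bound in
\cite{SZ} is $\sigma^{\bigO(1)}(sD)^{\bigO(k^3)}$. Ours has smaller
exponents in $s$ and $D$, at the price of a factor $k^{\bigO(k^3)}$.

We control the descent by comparing Hilbert functions, a method we take
from \cite{Cha,CP,Wal}. The size bound follows Moret-Bailly's plan of
passing to a curve and using the compactness of its Jacobian. The
corresponding qualitative statement on real divisors is in \cite{Sch00},
and it is shown in \cite{BKP} that the degree needed there is not
bounded in terms of the topology of the curve. Our construction of such
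divisors is akin to that of averaging sets \cite{SeyZ}. In dimension
zero, the link between rational positive functionals and totally real
points is known; see for instance \cite[Section N.5]{Mei}.

\paragraph*{Structure of the paper.}
Section \ref{sec:prelim} collects the subroutines and the degree
estimates. Section \ref{sec:algo} presents the algorithm and proves its
correctness along with Theorem \ref{thm:moments}. Its cost is estimated
in Section \ref{sec:complexity}. Section \ref{sec:size} constructs the
orbits and bounds their size from both sides. Section \ref{sec:sos}
returns to sums of squares.

\section{Preliminaries}\label{sec:prelim}

Varieties are subsets of $\C^k$, and $Z(\cF)$ is the zero set of $\cF$.
A \emph{component} is an irreducible component over $\C$, and a
\emph{$\Q$-component} is one over $\Q$. The degree of a variety is the
sum of the degrees of its components. For $\cT\subset\C^k$, we write
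$I_m(\cT)$ for the space of complex polynomials of degree at most $m$
vanishing on $\cT$. A determinant of order zero equals $1$.

\subsection{Computing with algebraic and semi-algebraic sets}

Let $W$ be a variety of dimension $n$, defined and irreducible over
$\Q$. A \emph{rational parametrization} of $W$ is a list
$(G,G_0,\ldots,G_k)$ in $\Z[U_1,\ldots,U_n,T]$ such that $G$ is
irreducible and monic in $T$, $G_0\in\Z[U]\setminus\{0\}$, and
$\pi=(G_1/G_0,\ldots,G_k/G_0)$ maps $Z(G)$ birationally to $W$. We use
the following result of Chistov and Grigoriev \cite{Chi,Gri}; see also
the account in \cite{GrV}.

\begin{proposition}\label{prop:CG}
Let $\cF\subset\Z[Y]$ consist of linearly independent polynomials of
degree at most $L\ge2$ and bit length at most $\ell$. Rational
parametrizations of the $\Q$-components of $Z(\cF)$, of degree
$L^{\bigO(k)}$ and bit length $\ell L^{\bigO(k)}$, can be computed in
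$\ell^{\bigO(1)}L^{\bigO(k^2)}$ bit operations. A polynomial of degree
$d\ge2$ in $n$ variables over a number field can be factored in time
polynomial in $d^n$, the degree of the field and the bit lengths.
\end{proposition}

\begin{remark}\label{rem:ideal}
Let $m\le L$. A polynomial $p$ of degree at most $m$ vanishes on a
$\Q$-component exactly when $G$ divides $G_0^m\,(p\circ\pi)$. This is a
linear system in at most $(L+1)^k$ unknowns, with coefficients of bit
length $\ell L^{\bigO(k)}$. By Cramer's rule, for any union $W$ of
$\Q$-components we obtain an integer basis of $I_m(W)$ of bit length
$\ell L^{\bigO(k)}$, within the same time bound.
\end{remark}

The next facts are due to Basu, Pollack and Roy \cite{BPR96}; see also
\cite[Chapters 13 and 14]{BPR06}.

\begin{proposition}\label{prop:BPR}
Consider $s$ integer polynomials in $n$ variables, of degree at most
$d\ge2$ and bit length at most $\ell$. In
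$\ell^{\bigO(1)}(sd)^{\bigO(n)}$ bit operations one can list their
realizable sign conditions, and decide a $\forall\exists$ sentence over
$\R$ in these polynomials having two universal variables. For each such
polynomial $R$, every connected component of $\{R\ne0\}\subset\R^n$
contains a rational point of bit length $\ell d^{\bigO(n)}$.
\end{proposition}

\subsection{Polynomials of low degree attached to components}

Let $f_1,\ldots,f_c$ have degree at most $L$ in variables
$z=(z_1,\ldots,z_c)$ and possibly further variables $x$. Write
\[
f_i(x,z)-f_i(x,p)=\sum_{j=1}^c a_{ij}(x,z,p)(z_j-p_j),
\qquad \deg a_{ij}\le L-1 .
\]
The \emph{Bezoutian} $B=\det(a_{ij})$ has degree at most $c(L-1)$, and
$B(x,p,p)=\det(\partial f/\partial z)(x,p)$. If $f(x,p)=0$, Cramer's
rule gives
\begin{equation}\label{eq:cramer}
(z_j-p_j)B(x,z,p)\in\big(f_1(x,z),\ldots,f_c(x,z)\big)
\qquad(1\le j\le c).
\end{equation}

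\begin{lemma}\label{lem:interp}
Let $P_1,\ldots,P_\delta\in\C^c$ be distinct isolated zeros of a system
of degree at most $L$. Polynomials of degree at most $2c(L-1)+1$ can
take any prescribed values and gradients at these points.
\end{lemma}

\begin{proof}
The $P_i$ remain isolated zeros of $c$ generic combinations
$f_1,\ldots,f_c$ of the equations. In the local ring at $P_i$ modulo
$(f)$, the element $B(z,P_i)$ is non-zero by Wiebe's lemma
\cite[Corollary 2.3.10]{BH}: when a regular sequence of maximal length
in a regular local ring is expressed in terms of a regular system of
parameters, the determinant generates the socle of the quotient. For
$j\ne i$, the element $B(z,P_j)$ is zero in this ring by
\eqref{eq:cramer}. So the polynomials $B(z,P_i)$ are linearly
independent.

Their coefficients are values at $P_i$ of polynomials of degree at most
$c(L-1)$. The evaluations at the $P_i$ are therefore independent in that
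degree, and we find $e_i$ of degree at most $c(L-1)$ equal to $1$ at
$P_i$ and to $0$ at the other points. The products of the $e_i^2$ with
affine functions span all values and gradients.
\end{proof}

\begin{lemma}\label{lem:half}
Let $X\subset\C^k$ be defined by equations of degree at most $L$, let
$W$ be a union of components of $X$ of codimension $c$, and let
$m=k^3L$. The components of $W$ along which the Jacobian matrix of a
basis of $I_m(W)$ has rank less than $c$ have total degree at most
$\frac12\deg W$.
\end{lemma}

\begin{proof}
We may assume $c\ge1$. Put $n=k-c$, $\delta=\deg W$ and $r=2cL\le m$.
Take generic linear coordinates $(x,z)\in\C^n\times\C^c$. A general
fiber $x=x_0$ of $W$ has $\delta$ points, which are isolated in the
fiber of $X$. By Lemma \ref{lem:interp}, there are $(c+1)\delta$
monomials $z^\alpha$ of degree at most $r$ whose values and
$z$-gradients at these points form an invertible matrix. This remains
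true for $x$ near $x_0$. Let $V$ be the space of sums
$\sum p_\alpha(x)z^\alpha$ over these monomials, with
$\deg p_\alpha\le m-r$. No non-zero element of $V$ vanishes on $W$
together with its gradient.

For a component $Z$ of $W$, let $r_Z\le c$ be the dimension over $\C(Z)$
of the span of the gradients of $I_m(W)$. Choose $r_Z$ coordinates onto
which this span projects injectively. Map $g\in V$ to the restrictions
to each $Z$ of $g$ and of its $r_Z$ chosen partial derivatives. An
element of the kernel lies in $I_m(W)$, so its whole gradient vanishes
on $W$. Hence the map is injective.

Polynomials of degree at most $m$ restrict on $Z$ to a space of
dimension at most $\deg Z\binom{m+n}{n}$ \cite{Cha}. If $\delta'$ is the
total degree of the components with $r_Z<c$, we get
\[
(c+1)\delta\binom{m-r+n}{n}\le
\big((c+1)\delta-\delta'\big)\binom{m+n}{n}.
\]
The quotient of the two binomial coefficients is
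$\prod_{i=1}^n\big(1-\frac r{m+i}\big)\ge1-nr/m$. Thus
$\delta'\le2(c+1)cn\,\delta/k^3$. This is at most $\delta/2$, since
$4cn\le k^2$, and $c+1\le k$ unless $n=0$.
\end{proof}

\begin{lemma}\label{lem:sep}
Let $g_1,\ldots,g_c$ have degree at most $m$ and vanish on an
irreducible variety $Z$ of codimension $c$. Suppose that their Jacobian
matrix has rank $c$ at $y\in Z$. Then some polynomial $e$ of degree at
most $cm$ vanishes on $Z(g_1,\ldots,g_c)\setminus Z$ but not at $y$.
\end{lemma}

\begin{proof}
In generic linear coordinates $(x,z)$, we have
$\det(\partial g/\partial z)(y)\ne0$, and $\|z\|=\bigO(1+\|x\|)$ on $Z$.
Let $B$ be the Bezoutian of the $g_i$. For $x$ outside the branch locus
of $Z$, put
\[
e(x,z)=\sum_{p\,:\,(x,p)\in Z}B(x,z,p).
\]
This function is holomorphic and is $\bigO((1+\|x\|+\|z\|)^{cm})$, so it
extends to a polynomial of degree at most $cm$. By continuity the
formula holds for every $x$, with non-negative multiplicities. The
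multiplicity of $y$ is positive, because $Z$ is a graph near $y$. If
$g(x,z)=0$, then by \eqref{eq:cramer} only a term with $p=z$ can be
non-zero. Both assertions follow.
\end{proof}

\section{Algorithm and correctness}\label{sec:algo}

\subsection{Description of the algorithm}

We look for a $\Q$-irreducible variety $W$ in which $\cS\cap W$ is
Zariski dense. Note that this is a condition on every complex component
of $W$.

We first explain how to test it from a rational parametrization. For
$h\in\cP$, let $\tilde h=G_0^{2D}\,(h\circ\pi)$. Let $R\in\Z[U]$ be the
product of $G_0$, of the discriminant of $G$ in $T$, and of those
resultants ${\rm Res}_T(G,\tilde h)$ which are not zero. The remaining
$h$ vanish on $W$. Put
\begin{equation}\label{eq:Gamma}
\Gamma_W=\{(u,t)\in\R^{n+1} : G(u,t)=0,\ R(u)\ne0,\ \pi(u,t)\in\cS\}.
\end{equation}
The set $\{G=0,\,R\ne0\}\subset\R^{n+1}$ is a manifold of dimension $n$
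on which the signs of the $\tilde h$ are locally constant. So $\Gamma_W$
is a union of its connected components. As $\pi$ is birational over
$\Q$, the set $\cS\cap W$ is dense in $W$ if and only if
\begin{equation}\label{eq:dense}
\text{every irreducible factor of $G$ over $\C$ has a zero in }\Gamma_W.
\end{equation}

Choose a small integer point $a$ with $R(a)\ne0$, an irreducible factor
$\mu\in\Q[T]$ of $G(a,T)$, and a root $\beta$ of $\mu$. Let $G_\beta$ be
the irreducible factor of $G$ over $\Q(\beta)$ vanishing at $(a,\beta)$.
It has a smooth point over $\Q(\beta)$, so it is absolutely irreducible.
Its conjugates are all the factors of $G$. Thus \eqref{eq:dense} is the
sentence
\[
\forall\beta\in\C\quad
\big(\mu(\beta)=0\ \Rightarrow\ \exists(u,t)\in\Gamma_W\ \
G_\beta(u,t)=0\big).
\]
The function {\sf IsDense}$(W,\Phi)$ decides it by Proposition
\ref{prop:BPR}, treating $\beta$ as two real variables.

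The varieties to be tested are produced by the next routine. Put
$L_c=k^{4c}D$. The input is an integer $c$ and a family
$\cF\subset\Z[Y]$ of degree at most $L_c$. Before any call, we replace
the family by a maximal linearly independent subfamily.

\medskip\noindent{\sf Candidates}$(\cF,c)$.
\begin{enumerate}
\item If $c>k$, return the empty list.
\item Let $\cL$ be the list of $\Q$-components of $Z(\cF)$ of
codimension $c$. Let $W_0$ be their union and let $\cF_0=\cF$.
\item For $j=0,1,2,\ldots$ do
  \begin{enumerate}
  \item Append {\sf Candidates}$(\cF_j,c+1)$ to $\cL$.
  \item If $W_j$ is empty, return $\cL$.
  \item Compute an integer basis of $I_m(W_j)$, where $m=k^3L_c$. Let
  $\cM_j$ be the set of $c\times c$ minors of its Jacobian matrix.
  \item Let $\cF_{j+1}=\cF_j\cup\cM_j$. Let $W_{j+1}$ be the union of
  the $\Q$-components of $W_j$ contained in $Z(\cM_j)$.
  \end{enumerate}
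\end{enumerate}

The minors have degree at most $km=L_{c+1}$, so the recursive calls are
legitimate. By construction,
\begin{equation}\label{eq:Wj}
W_j=\bigcup\{Z : Z\text{ a component of $Z(\cF)$ of codimension }c,\
Z\subset Z(\cF_j)\}.
\end{equation}
Lemma \ref{lem:half}, always applied to the same variety $Z(\cF)$, gives
$\deg W_{j+1}\le\frac12\deg W_j$. Hence the loop stops.

\medskip\noindent{\sf DecideOrbit}$(\Phi)$.
\begin{enumerate}
\item For each realizable sign condition on $\cP$ do
  \begin{enumerate}
  \item Let $\cP'\subset\cP$ consist of the polynomials with sign zero.
  \item For each $W$ in {\sf Candidates}$(\cP',0)$, if
  {\sf IsDense}$(W,\Phi)$ then return $W$.
  \end{enumerate}
\item Return ``none''.
\end{enumerate}

Call a non-empty set $\cT\subset\C^k$ \emph{$N$-rational} if $I_N(\cT)$
has a basis in $\Q[Y]$. The next statement gives both the correctness of
the algorithm and Theorem \ref{thm:moments}.

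\begin{proposition}\label{prop:correct}
With $M=(s+3k^{4k+4})D$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\cS$ contains a Galois orbit.
\item[(b)] Some finitely supported probability measure on $\cS$ has
rational moments up to order $2M$.
\item[(c)] $\cS$ contains an $M$-rational set.
\item[(d)] {\sf DecideOrbit}$(\Phi)$ returns a variety.
\end{enumerate}
\end{proposition}

\subsection{Proof of correctness}

Let $\cT$ be $N$-rational, and let $p\in\Q[Y]$ have degree at most
$m\le N$ and not vanish on all of $\cT$. Then
\begin{equation}\label{eq:loc}
\cT\setminus Z(p)\text{ is $(N-m)$-rational},
\end{equation}
since $I_{N-m}(\cT\setminus Z(p))$ is the preimage of $I_N(\cT)$ under
multiplication by $p$. For $0\le c\le k$, put
$M_c=2L_{k+1}+\sum_{i=c+1}^kL_i$. Then $M_0\le3L_{k+1}=M-sD$.

\begin{lemma}\label{lem:descent}
Let $0\le c\le k$, let $\cF$ have degree at most $L_c$, and let
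$\cT\subset Z(\cF)$ be $M_c$-rational. Suppose that every component of
$Z(\cF)$ meeting $\cT$ has codimension at least $c$. Then
{\sf Candidates}$(\cF,c)$ contains a variety $W\subset Z(\cF)$, of some
codimension $c'$, with the following property. There are
$g_1,\ldots,g_{c'}\in\Q[Y]$ vanishing on $W$ such that each component of
$W$ contains a point of $\cT$ where their Jacobian matrix has rank $c'$.
\end{lemma}

\begin{proof}
We use descending induction on $c$. Let $j$ be the first index for which
$I_m(W_j)$ or $\cM_j$ has an element that does not vanish on all of
$\cT$. It exists because the last $W_j$ is empty. By minimality,
$\cT\subset Z(\cF_j)$. Choose such an element $p\in\Q[Y]$, taking it in
$I_m(W_j)$ whenever possible. Its degree is at most $L_{c+1}$. Put
$\cT'=\cT\setminus Z(p)$.

Suppose first that $\cT'$ misses $W_j$. A component of $Z(\cF_j)$ of
codimension at most $c$ meeting $\cT'$ would, by hypothesis, be a
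component of $Z(\cF)$ of codimension $c$. It would then lie in $W_j$ by
\eqref{eq:Wj}, which is impossible. So all components of $Z(\cF_j)$
meeting $\cT'$ have codimension greater than $c$; in particular $c<k$.
By \eqref{eq:loc}, $\cT'$ is $M_{c+1}$-rational. The induction
hypothesis applies to {\sf Candidates}$(\cF_j,c+1)$.

Suppose now that there is a point $y\in\cT'\cap W_j$. Then
$p\notin I_m(W_j)$. So $p$ is a Jacobian minor of rational polynomials
$g_1,\ldots,g_c\in I_m(W_j)$, and by the choice of $p$ these vanish on
$\cT$. Let $Z$ be a component of $W_j$ through $y$. The union $W$ of its
conjugates belongs to the output. Take $e$ as in Lemma \ref{lem:sep}.
The product $ep$ has degree at most $2L_{c+1}\le M_c$ and does not
vanish at $y$.

Let $\theta$ be an automorphism of $\C$. It preserves $I_{M_c}(\cT)$, so
$e^\theta p$ is non-zero at some $y'\in\cT$. The $g_i$ vanish at $y'$,
and $e^\theta$ vanishes on $Z(g_1,\ldots,g_c)\setminus\theta(Z)$. Hence
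$y'\in\theta(Z)$. As $p(y')\ne0$, the Jacobian matrix has rank $c$ at
$y'$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:correct}]
(a)$\Rightarrow$(b). Take the uniform measure on the orbit.

(b)$\Rightarrow$(c). The quadratic form $p\mapsto\int p^2$ on real
polynomials of degree at most $M$ has a rational matrix. Its kernel
consists of the polynomials vanishing on the support. The support is
real, so it is $M$-rational.

(c)$\Rightarrow$(d). For each point of the given set, consider the
elements of $\cP$ vanishing there. Let $\cP'$ be minimal among these
subsets. Remove from the given set the zeros of the product of
$\cP\setminus\cP'$. By \eqref{eq:loc} we obtain an $M_0$-rational set
$\cT\subset\cS$. By minimality, exactly the elements of $\cP'$ vanish at
each of its points.

Apply Lemma \ref{lem:descent} to $(\cP',0)$. Let $Z$ be a component of
the resulting $W$, and let $y\in Z\cap\cT$ be the point provided. Near
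$y$, the variety $Z$ coincides with the smooth set
$Z(g_1,\ldots,g_{c'})$. Since $y$ and the $g_i$ are real, the real
points of $Z$ near $y$ form a manifold of dimension $\dim Z$, which is
Zariski dense in $Z$. On it, $\cP'$ vanishes and the other elements of
$\cP$ keep their signs at $y$. So it lies in $\cS$, and $W$ passes the
test {\sf IsDense}.

(d)$\Rightarrow$(a). This is a consequence of Moret-Bailly's theorem. We
prove it with bounds in Proposition \ref{prop:size}.
\end{proof}

\begin{remark}\label{rem:order}
Let $D\ge3$. Take $s$ pairwise coprime irreducible polynomials in $Y_1$
of degree $D$, each with exactly two non-real roots. Let $\cS$ be the
set where one of them vanishes. It contains no Galois orbit. For
$N<s(D-2)$, the vectors $(y_1,\ldots,y_1^N)$ with $y\in\cS$ affinely
span $\R^N$, so their convex hull has a rational point. Setting the
other coordinates to zero, we get a measure with rational moments up to
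order $N$. Thus the order in Theorem \ref{thm:moments} must be at least
$s(D-2)$.
\end{remark}

\section{Complexity}\label{sec:complexity}

Put $L=L_{k+1}=(k^kD)^{\bigO(1)}$.

\begin{proposition}\label{prop:cost}
{\sf DecideOrbit} performs
$\sigma^{\bigO(1)}s^{\bigO(k)}L^{\bigO(k^2)}$ bit operations. The
parametrizations it computes have degree $L^{\bigO(k)}$ and bit length
$\sigma L^{\bigO(k^2)}$.
\end{proposition}

\begin{proof}
Consider a call {\sf Candidates}$(\cF,c)$ whose input has bit length
$\ell$. By B\'ezout's inequality, $\deg W_0\le L^k$, so the loop has at
most $k\log_2L+2$ rounds. The recursion has depth $k+1$. A run of
{\sf Candidates}$(\cP',0)$ therefore makes $L^{\bigO(k)}$ calls.

Every $W_j$ is a union of $\Q$-components of the input system. Hence the
bit length does not accumulate inside the loop: by Remark
\ref{rem:ideal}, all the bases and all their minors have bit length
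$\ell L^{\bigO(k)}$. Each level of the recursion thus multiplies the bit
length by $L^{\bigO(k)}$, which gives $\sigma L^{\bigO(k^2)}$ overall.

A basis has $L^{\bigO(k)}$ elements and yields $L^{\bigO(k^2)}$ minors.
By Proposition \ref{prop:CG} and Remark \ref{rem:ideal}, a call costs
$\sigma^{\bigO(1)}L^{\bigO(k^2)}$, apart from its recursive calls.

In {\sf IsDense}, all polynomials have at most $k+3$ variables, degree
$sL^{\bigO(k)}$ and bit length $(\sigma s)^{\bigO(1)}L^{\bigO(k^2)}$. By
Propositions \ref{prop:CG} and \ref{prop:BPR}, one test costs
$\sigma^{\bigO(1)}s^{\bigO(k)}L^{\bigO(k^2)}$. There are
$(sD)^{\bigO(k)}$ sign conditions, with $L^{\bigO(k)}$ candidates each.
\end{proof}

\section{Degree and height of Galois orbits}\label{sec:size}

\subsection{Plane curves}

\begin{proposition}\label{prop:curve}
Let $E\in\Z[x,t]$ be non-constant and monic in $t$, and let $R\in\Z[x]$
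be a non-zero multiple of its discriminant. Let both have degree at most
$d\ge2$ and bit length at most $\tau$. Let $\Gamma$ be a union of
connected components of $\{E=0,\,R\ne0\}\subset\R^2$. Suppose that each
irreducible factor of $E$ over $\C$ vanishes at a point of $\Gamma$ with
abscissa in $\{1,\ldots,d\}$. Then $\Gamma$ contains a Galois orbit of
degree and height at most $2^{\tau d^{\bigO(1)}}$.
\end{proposition}

\begin{proof}
Call a quantity \emph{moderate} if its norm is at most
$2^{\tau d^{\bigO(1)}}$. In Steps 1--5 we fix an irreducible factor $F$,
monic of degree $e$ in $t$, and its given point $P=(a,b)$. No other
factor vanishes at $P$, so $F$ is real. Let $C$ be its compact Riemann
surface, of genus $g\le d^2/2$. Let $H$ be the polar divisor of $x$ on
$C$; it has degree $e$.

By the usual root and separation bounds, the roots of $R$ are moderate,
and there is $\varrho\le1$ with $1/\varrho$ moderate such that $a$ and
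the distinct roots of $R$ are more than $4\varrho$ apart. We have
$|R|\ge\varrho^d$ at distance at least $\varrho$ from the roots. Over
the disc $|x-a|\le3\varrho$, the branch through $P$ is the graph of a
holomorphic function $\varphi$. Over the real points of the disc, this
graph lies in $\Gamma$. We use $\varphi$ to view functions on $C$ as
functions on the disc. The norm $\|A\|$ of a polynomial is the Euclidean
norm of its coefficients.

\smallskip\noindent\emph{Step 1: numerators.}
Every function $f$ on $C$ with poles bounded by $NH$ can be written
uniquely as $A/R$, where $A\in\C[x,t]$, $\deg_tA<e$ and
$\deg A\le N+d^{\bigO(1)}$. The same holds, with $N=0$, for
$f=\omega/dx$ when $\omega$ is a holomorphic differential. Indeed, let
$t_i$ be the roots of $F(x,\cdot)$. Lagrange's formula gives
\[
A=\sum_i f(x,t_i)\,\frac{R(x)}{F_t(x,t_i)}\,\frac{F(x,t)}{t-t_i}.
\]
Since $R\in(E,E_t)\subset(F,F_t)$, the quotient $R/F_t$ is given on the
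curve by a polynomial of degree $d^{\bigO(1)}$. So the coefficients of
$A$ are traces of functions, or of differentials divided by $dx$, which
are regular over the finite plane. They are therefore polynomials in
$x$. Their degree is read from their growth at infinity, where
$t_i=\bigO(|x|^d)$.

\smallskip\noindent\emph{Step 2: a lower bound.}
Let $\deg_tA<e$ and $\deg A\le q$, with $q\ge1$. We claim that $A/R$ has
a Taylor coefficient at $a$ of order at most $qd$ and of modulus at
least
\begin{equation}\label{eq:taylor}
2^{-\tau(qd)^{\bigO(1)}}\|A\|.
\end{equation}
If $A\ne0$, then ${\rm Res}_t(F,A)$ is a non-zero polynomial of degree
at most $qd$, and the germ $A(x,\varphi(x))$ divides it. So the linear
map sending $A$ to the Taylor coefficients of $A/R$ up to order $qd$ is
injective. By implicit differentiation of $E=0$, its matrix has entries
in $\Q(b)$ of height $\tau(qd)^{\bigO(1)}$. As $[\Q(b):\Q]\le d$,
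Liouville's inequality bounds a non-zero maximal minor from below by
$2^{-\tau(qd)^{\bigO(1)}}$. Cramer's rule gives \eqref{eq:taylor}.

\smallskip\noindent\emph{Step 3: periods.}
Choose a basis $\omega=(\omega_1,\ldots,\omega_g)$ of holomorphic
differentials whose numerators are real and orthonormal. Its period
lattice $\Lambda\subset\C^g$ is stable under conjugation.

The fundamental group of $\C\setminus Z(R)$ is generated by loops at $a$
of moderate length that stay at distance at least $\varrho$ from the
roots. A subgroup of index $e$ is generated by products of fewer than
$2e$ of these loops and their inverses. Hence lifts of such products
generate $H_1(C,\Z)$. Along them $\omega/dx$ is moderate, so $\Lambda$
is generated by moderate vectors $\lambda$. The vectors
$\lambda+\bar\lambda$ lie in $\Lambda\cap\R^g$ and span $\R^g$.
Consequently, there is a moderate radius such that every ball of that
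radius in $\R^g$ meets every coset of $\Lambda\cap\R^g$.

\smallskip\noindent\emph{Step 4: a divisor supported on the arc.}
Let $\alpha(x)=\int_a^x\omega$, which lies in $\R^g$ for real $x$. By
Cauchy's estimates, $\alpha'$ and $\alpha''$ are moderate on
$|x-a|\le2\varrho$. Let $\xi\in\R^g$ be a unit vector. By Step 2, the
function $\langle\xi,\alpha'\rangle$ has a Taylor coefficient with
moderate inverse, of order at most $p=d^{\bigO(1)}$.

Let $\eta\le\varrho/2$. On $[a,a+\eta]$, the Taylor polynomial of order
$p$ of this function has root mean square at least $\eta^p/K$ with $K$
moderate, because the Hilbert matrix of order $p+1$ has an inverse of
norm $2^{\bigO(p)}$. The remainder is at most $K'\eta^{p+1}$ with $K'$
moderate. Both constants are independent of $\xi$ and $\eta$. Fix
$\eta=\min(\varrho/2,\,1/(2KK'))$. Then the matrix
\[
\frac1\eta\int_a^{a+\eta}\alpha'(x)\alpha'(x)^{\mathsf T}dx
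\]
has a moderate inverse.

For a positive integer $\nu$ and small $\xi\in\R^g$, define
\[
x_i=a+\frac{i\eta}\nu,\qquad
x_i(\xi)=x_i+\langle\xi,\alpha'(x_i)\rangle,\qquad
\Psi(\xi)=\frac1\nu\sum_{i=1}^\nu\alpha(x_i(\xi)).
\]
The derivative of $\Psi$ at $0$ is a Riemann sum for the above matrix.
It has a moderate inverse once $\nu$ exceeds a moderate bound. There is
$\varepsilon>0$, independent of $\nu$ and with moderate inverse, such
that for $\|\xi\|\le\varepsilon$ the second derivatives of $\Psi$ are
moderate and
\begin{equation}\label{eq:gaps}
|x_i(\xi)-x_i|\le\varrho/4,\qquad
x_{i+1}(\xi)-x_i(\xi)\ge\eta/(2\nu).
\end{equation}
By the inverse function theorem, the image of this ball contains a ball
of radius $\varepsilon'$, again independent of $\nu$ and with moderate
inverse. So $\nu\Psi$ covers a ball of radius $\nu\varepsilon'$. By Step
3, it reaches every class of $\R^g$ modulo $\Lambda\cap\R^g$ once $\nu$
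exceeds a moderate bound.

Take $\nu=Ne$, where $N\ge d^2$ is even, moderate, and large enough for
all factors $F$ at once. Let $w\in\C^g$ represent the Abel--Jacobi image
of $H-eP$. Then $\bar w\equiv w$ modulo $\Lambda$, so $Nw$ is congruent
to the real vector $\frac N2(w+\bar w)$. Choose $\xi$ with
$\nu\Psi(\xi)\equiv Nw$; when $g=0$ there is no condition. By Abel's
theorem, the sum of the $\nu$ points of the branch with abscissas
$x_i(\xi)$ is linearly equivalent to $NH$. We obtain a function
$f_F=A_F/R$ with polar divisor $NH$ and with exactly these simple zeros.
Its divisor is invariant under conjugation, so we may take $A_F$ real
and of norm $1$.

\smallskip\noindent\emph{Step 5: sign changes.}
The function $f_F/\prod_i(x-x_i(\xi))$ has no zero or pole on
$|x-a|\le3\varrho$. The logarithm of its modulus is harmonic there. It
has a moderate upper bound on the boundary, hence on the disc. By
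\eqref{eq:taylor} and Cauchy's estimates, it has a moderate lower bound
at some point of the circle $|x-a|=2\varrho$. By Harnack's inequality it
is moderate throughout $|x-a|\le2\varrho$.

By \eqref{eq:gaps}, we can choose real $v_0<\cdots<v_\nu$ in this disc
which interlace the zeros at distance at least $\eta/(4\nu)$ from them.
The numbers $f_F(v_i)$ alternate in sign, and the $\log|f_F(v_i)|$ are
moderate.

\smallskip\noindent\emph{Step 6: rounding.}
Let $V_N$ be the space of $A\in\C[x,t]$, with $\deg_tA<\deg_tE$, such
that $A/R$ has poles bounded by $NH$ on the Riemann surface of every
factor. By Step 1 with $E$ in place of $F$, its elements have degree at
most $N+d^{\bigO(1)}$, and the family $(f_F)$ is represented by a real
$A\in V_N$.

We claim that $V_N$ has an integer basis of moderate bit length.
Membership in $V_N$ means that, for each $i$, the $i$-th coefficient of
the characteristic polynomial of $A$ modulo $E$ is $R^i$ times a
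polynomial of degree at most $iN$. So $V_N$ is defined over $\Q$. For
$V_{d^2}$, this gives $d^{\bigO(1)}$ equations in $d^{\bigO(1)}$
unknowns, of degree at most $d$ and bit length $\tau d^{\bigO(1)}$. Each
vector of its reduced echelon basis is rational, and is the only
solution once the pivot coordinates are fixed. Now a convex set in $n$
variables, defined in degree $d$ and bit length $\ell$, which has a
rational point has one of bit length $\ell d^{\bigO(n^3)}$
\cite[Theorem 1.1]{SZ}. So these vectors have moderate bit length. For
$j\ge d^2\ge2g$, the divisor $(j-1)H$ is non-special, and the
base-point-free pencil trick gives $V_{j+1}=V_j+xV_j$. The claim
follows.

Expand $2^BA$ in this basis and round the coordinates to integers. We
get $A^*\in V_N\cap\Z[x,t]$ with $\|A^*-2^BA\|\le2^{B_0}$, where $B_0$
is moderate and independent of $B$. By Step 5, a moderate $B$ ensures
that $A^*/R$ has the sign of $f_F$ at each $v_i$, for every $F$. On each
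Riemann surface, $A^*/R$ then has $Ne$ zeros on the real arc. It has no
others, since its poles are bounded by $NH$.

Hence $\{E=A^*=0,\ R\ne0\}\subset\C^2$ is a non-empty Galois-stable
subset of $\Gamma$ with at most $Nd$ points. Their abscissas are roots
of the non-zero integer polynomial
${\rm Res}_t(E,A^*)=\prod_iA^*(x,t_i)$. Each factor is some
$2^BA_F(x,t_i)$ plus the rounding error, so on $|x|=1$ the logarithm of
its modulus has a moderate upper bound. The resultant thus has moderate
bit length. So the abscissas have moderate height, and by $E=0$ so do
the ordinates.
\end{proof}

\subsection{The general case}

The next result completes the proofs of Proposition \ref{prop:correct}
and of Theorems \ref{thm:main} and \ref{thm:moments}.

\begin{proposition}\label{prop:size}
If {\sf DecideOrbit} returns $W$, then $\cS\cap W$ contains a Galois
orbit of degree and height at most $2^{\sigma\Xi^{\bigO(1)}}$.
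\end{proposition}

\begin{proof}
We use the notation of \eqref{eq:Gamma}. By Proposition \ref{prop:cost},
the parametrization and $R$ have degree $sL^{\bigO(k)}$ and bit length
$\sigma sL^{\bigO(k^2)}$. If $n=0$, then $W$ itself is the required
orbit. Assume $n\ge1$.

Let $G^{(1)},\ldots,G^{(r)}$ be the irreducible factors of $G$ over
$\C$, monic in $T$. The real roots of $G$ form a covering of each
connected component of $\{R\ne0\}\subset\R^n$. By \eqref{eq:dense},
there is for each $i$ such a component $\Omega_i$ over every point of
which $G^{(i)}$ has a zero in $\Gamma_W$. By Proposition \ref{prop:BPR},
$\Omega_i$ contains a rational point of bit length
$\sigma\Xi^{\bigO(1)}$. At that point
$|R|\ge2^{-\sigma\Xi^{\bigO(1)}}$. Bounding the gradient of $R$, we see
that $\Omega_i$ contains a cube of side $2^{-\sigma\Xi^{\bigO(1)}}$
around it.

Consider polynomial maps $\psi:\C\to\C^n$ of degree at most $r$, with
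the values $\psi(0),\ldots,\psi(r)$ as coordinates. Call $\psi$
\emph{bad} if some $G^{(i)}(\psi(x),T)$ is reducible. A factorization
into two factors monic in $T$ is described by equations of degree
$\Xi^{\bigO(1)}$ in $\Xi^{\bigO(1)}$ unknowns, and the factors stay
bounded when $\psi$ does. So the bad maps form a closed variety, of
degree at most $2^{\Xi^{\bigO(1)}}$ by B\'ezout's inequality. By
Bertini's theorem, a general $\psi$ of degree one is not bad. The bad
maps therefore lie in a hypersurface of degree $2^{\Xi^{\bigO(1)}}$,
which cannot contain a grid having more values per coordinate than its
degree. We find in this way a rational $\psi$ of bit length
$\sigma\Xi^{\bigO(1)}$ which is not bad and satisfies
$\psi(i)\in\Omega_i$ for $1\le i\le r$.

Choose an integer $q$ clearing denominators, so that
$E(x,t)=q^{\deg_TG}G(\psi(x),t/q)$ is an integer polynomial. Proposition
\ref{prop:curve} applies to $E$, to an integer multiple of $R(\psi(x))$,
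and to the preimage of $\Gamma_W$, with $d=\Xi^{\bigO(1)}$ and
$\tau=\sigma\Xi^{\bigO(1)}$. The map $(x,t)\mapsto\pi(\psi(x),t/q)$ is
defined over $\Q$, and has degree and bit length $\sigma\Xi^{\bigO(1)}$.
It sends the resulting orbit to the required one.
\end{proof}

\subsection{A lower bound}

\begin{proposition}\label{prop:lower}
Let $D\ge3$ and $Q=2^{\sigma D^{k-2}}$. The set $\cS\subset\R^k$ defined
by
\[
Y_1^2=Y_2^3+1,\qquad Y_1\ge0,\qquad
Y_j\ge Y_{j+1}^D\ \ (2\le j<k),\qquad Y_k\ge2^\sigma
\]
contains Galois orbits, and each of them has more than $\sqrt Q/6$
points.
\end{proposition}

\begin{proof}
The set $\cS$ is Zariski dense in the irreducible hypersurface
$Y_1^2=Y_2^3+1$. It is thus $N$-rational for every $N$, and contains an
orbit by Proposition \ref{prop:correct}.

The elliptic curve $y^2=x^3+1$ has exactly six rational points, counting
the origin (Euler). Its real locus is connected, and integration of
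$dx/y$ identifies it with $\R/\varpi\Z$, where
$\varpi=2\int_{-1}^\infty(x^3+1)^{-1/2}dx>2$. On $\cS$ we have
$Y_2\ge Q$ and $Y_1>0$. With a suitable orientation, $\cS$ therefore
projects into the interval $(0,2/\sqrt Q)$. The projections of the $N$
points of an orbit add up to a rational point, which is killed by $6$.
Hence $12N/\sqrt Q>\varpi>2$.
\end{proof}

The same lower bound holds for totally real solutions of equations in
$2k$ variables. It suffices to write each inequality $h\ge0$ as $h=Z^2$
with a new variable, since a totally non-negative number has totally
real square roots.

\section{Sums of squares over totally real fields}\label{sec:sos}

Let $f\in\Z[X_1,\ldots,X_n]$ have degree $2d\ge2$ and bit length $\tau$,
and put $N=\binom{n+d}{n}$. By \cite{Hil}, $f$ is a sum of squares over
some totally real field exactly when it is one over $\Q$. This is a
convex condition on Gram matrices, and it is decided in \cite{SZ}. Once
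the number of squares is prescribed, convexity is lost, but Theorem
\ref{thm:main} still applies.

\begin{corollary}
In $\tau^{\bigO(1)}N^{\bigO(N^6)}$ bit operations, one can compute the
least $m$ such that $f$ is a sum of $m$ squares of polynomials over a
totally real number field, or find that there is no such $m$. The
minimum is attained over a field of degree at most
$2^{\tau N^{\bigO(N^6)}}$.
\end{corollary}

\begin{proof}
Suppose that a decomposition exists. Averaging the conjugates of its
Gram matrix gives a rational positive semidefinite Gram matrix of order
$N$. So $f$ is a positive rational combination of at most $N$ squares of
rational polynomials. Square roots of positive rationals are totally
real, hence the least $m$ is at most $N$.

For each $m\le N$, the identity $f=f_1^2+\cdots+f_m^2$ with
$\deg f_i\le d$ is a system of at most $N^2$ quadratic equations in
$mN\le N^2$ unknown coefficients. Apply Theorem \ref{thm:main} to its
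real solution set.
\end{proof}

\end{document}
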